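\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the exact DCT factorization\\ of the AR(1) Karhunen--Lo{\`e}ve transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

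\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Reznik's factorization of the
Karhunen--Lo\`eve transform (KLT) of an AR(1) source. For even length
$N$ and $0<\rho<1$, and up to row signs, the KLT consists of a
butterfly, half-size DCT-II and DCT-IV cores, the eigenvector matrices
of two diagonal-plus-rank-one matrices, and a fixed interleaving of
the outputs. The original proof solves the AR(1) eigenproblem through
a transcendental phase equation, and Chen's factorization of the
DCT-II comes out as the limit $\rho\to1$. We argue in the opposite
direction. One computation with the DCT-II basis shows that the rows
of the factored matrix are eigenvectors. They are correctly ordered at
$\rho=1$, and they stay so because the eigenvalues never meet. The
proof needs no phase equation, no folded covariance or inverse
covariance, and no interlacing or oscillation theorem.
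\end{abstract}

\section{Introduction}
\label{sec:intro}

The eigenvectors of the AR(1) covariance are sinusoids whose
frequencies solve a transcendental
equation~\cite{kms1953,raydriver1970}. In transform coding they are
usually replaced by the discrete cosine transform of type~II
(DCT-II)~\cite{anr1974}, which is their limit as the correlation
$\rho$ tends to one~\cite{clarke1981}. The fast algorithm of Chen,
Smith, and Fralick~\cite{chen1977} computes the DCT-II of length
$N=2M$ from a butterfly $\B_N$, two cores
$\C^{\mathrm{II}}_M,\C^{\mathrm{IV}}_M$, and an interleaving $\PP_N$.

Reznik~\cite[Theorem~4.3]{reznik2026exact} recently proved that one
more orthogonal factor after each core turns this algorithm into the
exact KLT. For even $N$ and $0<\rho<1$, up to row signs,
\begin{equation}
\W_N(\rho)=\PP_N\Big(\Q^{(s)}_M\,\C^{\mathrm{II}}_M\;\oplus\;
\Q^{(a)}_M\,\C^{\mathrm{IV}}_M\Big)\B_N ,
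\label{eq:main}
\end{equation}
where $\Q^{(s)}_M$ and $\Q^{(a)}_M$ diagonalize explicit
diagonal-plus-rank-one matrices. The formula makes two assertions: the
rows on the right are eigenvectors of the covariance, and the fixed
permutation $\PP_N$ sorts them by eigenvalue. Reznik proves the first
by folding the inverse covariance into two half-size blocks and
matching these with the tridiagonal matrices that the two cores are
known to diagonalize. For the second he solves the eigenproblem by a
phase equation and reads off that symmetric and antisymmetric
eigenvectors alternate.

The fold is also the basis of the related work. The recursive
factorization of Ref.~\cite{reznik2026direct} takes its ordering from
the alternation theorem of Cantoni and Butler~\cite{cantoni1976},
together with the phase equation. Its extension to AR($p$)
sources~\cite{reznik2026universal} defines the output permutation by
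sorting. Thornton~\cite{thornton2026} extends the form with cosine
cores to AR($p$) sources. Earlier, Fern\'andez-Mendui\~na, Pavez, and
Ortega~\cite{dctplus} factored the eigenbases of rank-one updates of
the path Laplacian into a DCT and a Cauchy matrix.

We prove \eqref{eq:main} by starting from the full-length DCT-II. The
entries of the inverse covariance in that basis are given by a single
formula (Lemma~\ref{lem:cos}), which displays both
diagonal-plus-rank-one matrices at once. The ordering then takes no
further computation: it is evident at $\rho=1$ and cannot change as
$\rho$ decreases (Theorem~\ref{thm:main}). The only facts taken as
known are the orthogonality of the DCT, the spectral theorem, and the
continuity of eigenvalues.

The ingredients are classical; our contribution is to show that they
suffice. Jain~\cite{jain1979} observed that the inverse covariance
differs only in its corners from a matrix diagonalized by the DCT-II
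(see also \cite[Theorem~1]{thornton2026}). Checking a cosine basis
against interior and boundary rows is the method of
Strang~\cite{strang1999}. Separating even and odd indices after a
trigonometric transform goes back at least to Bini and
Capovani~\cite{bini1983}, who used the sine transform. Following
eigenvalues along a family with simple spectrum is a standard device;
for its context in the study of even and odd Toeplitz spectra, see
Refs.~\cite{trench1993,landau1994}.

Sec.~\ref{sec:prelim} gives the definitions, and Sec.~\ref{sec:parity}
the computation in the cosine basis. Sec.~\ref{sec:fact} proves the
factorization, compares the proofs, and derives the entries of the
corrections. Conclusions are in Sec.~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We keep the notation of Ref.~\cite{reznik2026exact}. Let $N=2M\ge2$.
Indices start at zero, $\I_M$ is the identity, $\J_M$ is the reversal,
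and $e_0=(1,0,\dots,0)^T$. The DCT-II and DCT-IV of order $M$ are the
orthogonal matrices
\begin{equation}
\big[\C^{\mathrm{II}}_M\big]_{i,k}
=\sqrt{\tfrac2M}\,\beta_i\cos\tfrac{\pi i(2k+1)}{2M},
\qquad
\big[\C^{\mathrm{IV}}_M\big]_{i,k}
=\sqrt{\tfrac2M}\,\cos\tfrac{\pi(2i+1)(2k+1)}{4M},
\label{eq:dct}
\end{equation}
where $\beta_0=1/\sqrt2$ and $\beta_i=1$ for $i>0$. The butterfly and
the interleaving permutation are given by
\[
\B_N=\frac1{\sqrt2}\begin{pmatrix}\I_M&\J_M\\ \I_M&-\J_M\end{pmatrix},
\qquad
[\PP_N]_{2i,\,i}=[\PP_N]_{2i+1,\,M+i}=1\quad(0\le i<M).
\]

\subsection{The AR(1) eigenproblem}

For $0<\rho<1$, the rows of the KLT $\W_N(\rho)$ are the unit
eigenvectors of the covariance
$\R_N(\rho)=[\rho^{|k-j|}]_{k,j=0}^{N-1}$, in order of decreasing
eigenvalue. The sign of each row is arbitrary. Put
\begin{equation}
\T_N(\rho)=
\begin{pmatrix}
1&-\rho&&&\\
-\rho&1{+}\rho^2&-\rho&&\\
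&\ddots&\ddots&\ddots&\\
&&-\rho&1{+}\rho^2&-\rho\\
&&&-\rho&1
\end{pmatrix}.
\label{eq:T}
\end{equation}
Multiplying row $k$ of $\T_N$ by column $j$ of $\R_N$ gives $1-\rho^2$
if $k=j$ and $0$ otherwise. This is the familiar identity
$\T_N=(1-\rho^2)\R_N^{-1}$~\cite{jain1979}. Since the covariance is
positive definite, the rows of $\W_N$ are the unit eigenvectors of
$\T_N$ in order of \emph{increasing} eigenvalue. From here on we work
with \eqref{eq:T}, which is also defined at $\rho=1$.

\section{Parity splitting in the cosine basis}
\label{sec:parity}

For $0\le n<N$ and any integer $k$, let
\[
c_n(k)=\sqrt{\tfrac2N}\,\beta_n\cos\tfrac{\pi n(2k+1)}{2N}.
\]
The vectors $c_n=(c_n(0),\dots,c_n(N-1))^T$ are the orthonormal rows
of $\C^{\mathrm{II}}_N$. The symmetries of the cosine give
\begin{equation}
c_n(N-1-k)=(-1)^n c_n(k),\qquad
c_n(-1)=c_n(0),\qquad c_n(N)=c_n(N-1),
\label{eq:sym}
\end{equation}
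and the definitions \eqref{eq:dct} read
\begin{equation}
\big[\C^{\mathrm{II}}_M\big]_{i,k}=\sqrt2\,c_{2i}(k),\qquad
\big[\C^{\mathrm{IV}}_M\big]_{i,k}=\sqrt2\,c_{2i+1}(k)
\qquad(0\le i,k<M).
\label{eq:halves}
\end{equation}
Thus \eqref{eq:halves} gives the first half of each $c_n$, and the
second half is its mirror image times $(-1)^n$. In matrix form, this
is Chen's identity~\cite{chen1977},
\begin{equation}
\C^{\mathrm{II}}_N
=\PP_N\big(\C^{\mathrm{II}}_M\oplus\C^{\mathrm{IV}}_M\big)\B_N .
\label{eq:chen}
\end{equation}

\begin{lemma}[$\T_N$ in the cosine basis]
\label{lem:cos}
Let $0<\rho\le1$, $\sigma=\rho(1-\rho)$, and
$d_n=1+\rho^2-2\rho\cos\frac{n\pi}{N}$. For $0\le m,n<N$,
\begin{equation}
c_m^T\,\T_N(\rho)\,c_n
=d_n\delta_{mn}+\sigma\big(1+(-1)^{m+n}\big)\,c_m(0)\,c_n(0).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
By the addition formula for the cosine,
\[
(1+\rho^2)\,c_n(k)-\rho\,c_n(k-1)-\rho\,c_n(k+1)=d_n\,c_n(k).
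\]
For $0<k<N-1$ the left side is $(\T_Nc_n)_k$. For $k=0$ and $k=N-1$ it
is $(\T_Nc_n)_k-\sigma c_n(k)$, by \eqref{eq:sym}. Multiply by
$c_m(k)$, sum over $0\le k<N$, and use
$c_m(N-1)\,c_n(N-1)=(-1)^{m+n}c_m(0)\,c_n(0)$.
\end{proof}

\section{The exact factorization of the KLT}
\label{sec:fact}

The right side of \eqref{eq:key} vanishes when $m$ and $n$ have
opposite parity. By \eqref{eq:halves}, its blocks on the even indices
($x=s$) and on the odd indices ($x=a$) are
\begin{equation}
\G^{(x)}_M=\D^{(x)}_M+\sigma\,q^{(x)}\big(q^{(x)}\big)^T,
\qquad
\begin{aligned}
\D^{(s)}_M&=\diag(d_0,d_2,\dots,d_{N-2}),&
q^{(s)}&=\C^{\mathrm{II}}_Me_0,\\
\D^{(a)}_M&=\diag(d_1,d_3,\dots,d_{N-1}),&
q^{(a)}&=\C^{\mathrm{IV}}_Me_0.
\end{aligned}
\label{eq:G}
\end{equation}
In other words,
\begin{equation}
\C^{\mathrm{II}}_N\,\T_N\,\big(\C^{\mathrm{II}}_N\big)^T
=\PP_N\big(\G^{(s)}_M\oplus\G^{(a)}_M\big)\PP_N^T .
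\label{eq:blocks}
\end{equation}
Since $d_n=\rho\big(2-2\cos\frac{n\pi}N\big)+(1-\rho)^2$, the matrices
\eqref{eq:G} are exactly those of Ref.~\cite{reznik2026exact}. As
there, let $\Q^{(x)}_M$ be an orthogonal matrix whose rows are
eigenvectors of $\G^{(x)}_M$, listed from the smallest eigenvalue to
the largest.

\begin{theorem}[Factorization of the KLT~\cite{reznik2026exact}]
\label{thm:main}
Let $N=2M\ge2$ and $0<\rho<1$. The eigenvalues of $\R_N(\rho)$ are
distinct and, up to the signs of the rows,
\begin{equation}
\W_N(\rho)=\PP_N
\begin{pmatrix}
\Q^{(s)}_M\,\C^{\mathrm{II}}_M&\\[2pt]
&\Q^{(a)}_M\,\C^{\mathrm{IV}}_M
\end{pmatrix}\B_N .
\label{eq:factor}
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ range over $(0,1]$, and write $\V$ for the right side of
\eqref{eq:factor}. By \eqref{eq:chen},
$\V=\PP_N\big(\Q^{(s)}_M\oplus\Q^{(a)}_M\big)\PP_N^T\,\C^{\mathrm{II}}_N$.
So $\V$ is orthogonal, and \eqref{eq:blocks} gives
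\[
\V\,\T_N\V^T=\diag(\mu_0,\mu_1,\dots,\mu_{N-1}),
\]
where $\mu_0\le\mu_2\le\cdots$ are the eigenvalues of $\G^{(s)}_M$ and
$\mu_1\le\mu_3\le\cdots$ are those of $\G^{(a)}_M$. We have to show
that each gap $\mu_{n+1}-\mu_n$ is positive.

\emph{No gap vanishes on $(0,1]$.} Since $\rho\ne0$, row $k$ of
$\T_Nw=\mu w$ determines $w_{k+1}$ from the preceding entries. An
eigenvector for $\mu$ is therefore determined by $w_0$. Hence every
eigenspace is a line, and the $\mu_n$ are distinct.

\emph{Every gap is positive at $\rho=1$.} There $\sigma=0$, so
$\mu_n=d_n=2-2\cos\frac{n\pi}{N}$, which increases with $n$.

The sorted eigenvalues of each $\G^{(x)}_M$ are continuous in
$\rho$.\footnote{For real symmetric matrices $\mathbf X,\mathbf Y$ of
the same order, the $i$th smallest eigenvalues differ by at most
$\|\mathbf X-\mathbf Y\|_2$ \cite[Corollary~III.2.6]{bhatia1997}.
Continuity of the eigenvectors is not needed.} By the intermediate
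value theorem, every gap is positive on all of $(0,1]$.
\end{proof}

\begin{remark}[Relation to the earlier proofs]
\label{rem:compare}
The proof in Ref.~\cite{reznik2026exact} has three inputs: the quoted
diagonalizations of two tridiagonal matrices by the DCT-II and DCT-IV,
the fold with its entrywise comparison (Lemma~4.1 there), and the
phase equation (Proposition~2.1 there). Lemma~\ref{lem:cos} and
\eqref{eq:chen} replace the first two. The lemma takes about as much
work as verifying just one of the quoted diagonalizations, which is
its case $\rho=1$. The argument on gaps replaces the third input,
including the matching of boundary phases, the derivative bound, the
count of roots, and the computation of parities.

One could also shorten the original proof by appealing to the
alternation of parities for mirror-symmetric tridiagonal matrices with
nonzero off-diagonal entries~\cite{cantoni1976,genest2016}. That route
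keeps the first two inputs and moves the ordering problem into the
cited theorem. Here alternation is a consequence: row $n$ of $\V$ is a
combination of the $c_m$ with $m\equiv n\pmod 2$, so reversal
multiplies it by $(-1)^n$.
\end{remark}

The proof of the factorization is complete. It also yields the Cauchy
form of the corrections~\cite{bunch1978}, on which their fast
application rests, and their limit as $\rho\to1$
\cite[Corollary~4.4]{reznik2026exact}.

\begin{corollary}[Entries and limit of the corrections]
\label{cor:cauchy}
Let $N=2M$, $0<\rho<1$, and $0\le i,j<M$. Set $(n,m)=(2i,2j)$ if
$x=s$, and $(n,m)=(2i+1,2j+1)$ if $x=a$. Then $\mu_n\ne d_m$, and
\begin{equation}
\big[\Q^{(x)}_M\big]_{i,j}=\frac{\gamma_n\,q^{(x)}_j}{\mu_n-d_m},
\label{eq:cauchy}
\end{equation}
where $\gamma_n\ne0$ normalizes the row. With suitable row signs,
$\Q^{(x)}_M\to\I_M$ as $\rho\to1$.
\end{corollary}

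\begin{proof}
Let $z^T$ be row $i$ of $\Q^{(x)}_M$, and put $q=q^{(x)}$ and
$\gamma_n=\sigma z^Tq$. The eigenvalue equation for \eqref{eq:G} reads
$(\mu_n-d_m)z_j=\gamma_nq_j$. Here $q_j=\sqrt2\,c_m(0)>0$. Also
$z^Tq=\sqrt2\,[\V]_{n,0}$ is nonzero, because an eigenvector of $\T_N$
is determined by its first entry. This proves $\mu_n\ne d_m$ and
\eqref{eq:cauchy}. As $\rho\to1$ we have $\gamma_n\to0$, while
$\mu_n-d_m\to2\cos\frac{m\pi}N-2\cos\frac{n\pi}N$, which is nonzero
for $j\ne i$. Hence $z_j\to0$ for $j\ne i$, and $|z_i|\to1$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For even $N$ and $0<\rho<1$, the factorization of the AR(1) KLT,
including the order of its outputs, follows from the DCT-II identity
to which it reduces at $\rho=1$. Leaving that endpoint adds a rank-one
term on the even cosine indices and another on the odd ones, and the
eigenvalues keep their order because the spectrum stays simple. The
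phase equation is still the way to obtain the sinusoidal form of the
eigenvectors, but the factorization does not depend on it. The factors
are the same as in Ref.~\cite{reznik2026exact}, so the algorithms and
operation counts given there are unaffected.

\begin{thebibliography}{99}

\bibitem{kms1953}
M.~Kac, W.~L. Murdock, and G.~Szeg\H{o}, ``On the eigen-values of
certain Hermitian forms,'' \emph{J. Rational Mech. Anal.} \textbf{2},
767--800 (1953).

\bibitem{raydriver1970}
W.~D. Ray and R.~M. Driver, ``Further decomposition of the
Karhunen--Lo\`eve series representation of a stationary random
process,'' \emph{IEEE Trans. Inf. Theory} \textbf{16}(6), 663--668
(1970).

\bibitem{anr1974}
N.~Ahmed, T.~Natarajan, and K.~R. Rao, ``Discrete cosine transform,''
\emph{IEEE Trans. Computers} \textbf{23}(1), 90--93 (1974).

\bibitem{clarke1981}
R.~J. Clarke, ``Relation between the Karhunen--Lo\`eve and cosine
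transforms,'' \emph{IEE Proc. F} \textbf{128}(6), 359--360 (1981).

\bibitem{chen1977}
W.-H. Chen, C.~H. Smith, and S.~C. Fralick, ``A fast computational
algorithm for the discrete cosine transform,'' \emph{IEEE Trans.
Commun.} \textbf{25}(9), 1004--1009 (1977).

\bibitem{reznik2026exact}
Y.~A. Reznik, ``Exact fast factorizations of the AR(1)
Karhunen--Lo\`eve transform,'' arXiv:2609.20221 (2026).

\bibitem{reznik2026direct}
Y.~A. Reznik, ``Direct factorization of the Karhunen--Lo\`eve
transform of AR(1) sources,'' arXiv:2608.06522 (2026).

\bibitem{cantoni1976}
A.~Cantoni and P.~Butler, ``Eigenvalues and eigenvectors of symmetric
centrosymmetric matrices,'' \emph{Linear Algebra Appl.}
\textbf{13}(3), 275--288 (1976).

\bibitem{reznik2026universal}
Y.~A. Reznik, ``The butterfly is universal: Symmetric folds of AR($p$)
Karhunen--Lo\`eve transforms,'' arXiv:2612.17439 (2026).

\bibitem{thornton2026}
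M.~A. Thornton, ``Karhunen--Lo\`eve transforms of autoregressive
windows based on matched symmetry groups,'' arXiv:2611.11624 (2026).

\bibitem{dctplus}
S.~Fern\'andez-Mendui\~na, E.~Pavez, and A.~Ortega, ``Fast DCT+: A
family of fast transforms based on rank-one updates of the path
graph,'' in \emph{Proc. IEEE ICASSP} (2025); arXiv:2409.08970.

\bibitem{jain1979}
A.~K. Jain, ``A sinusoidal family of unitary transforms,'' \emph{IEEE
Trans. Pattern Anal. Mach. Intell.} \textbf{1}(4), 356--365 (1979).

\bibitem{strang1999}
G.~Strang, ``The discrete cosine transform,'' \emph{SIAM Rev.}
\textbf{41}(1), 135--147 (1999).

\bibitem{bini1983}
D.~Bini and M.~Capovani, ``Spectral and computational properties of
band symmetric Toeplitz matrices,'' \emph{Linear Algebra Appl.}
\textbf{52/53}, 99--126 (1983).

\bibitem{trench1993}
W.~F. Trench, ``Interlacement of the even and odd spectra of real
symmetric Toeplitz matrices,'' \emph{Linear Algebra Appl.}
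\textbf{195}, 59--68 (1993).

\bibitem{landau1994}
H.~J. Landau, ``The inverse eigenvalue problem for real symmetric
Toeplitz matrices,'' \emph{J. Amer. Math. Soc.} \textbf{7}, 749--767
(1994).

\bibitem{bhatia1997}
R.~Bhatia, \emph{Matrix Analysis}, Springer, New York (1997).

\bibitem{genest2016}
V.~X. Genest, S.~Tsujimoto, L.~Vinet, and A.~Zhedanov, ``Persymmetric
Jacobi matrices, isospectral deformations and orthogonal
polynomials,'' arXiv:1605.00708 (2016).

\bibitem{bunch1978}
J.~R. Bunch, C.~P. Nielsen, and D.~C. Sorensen, ``Rank-one
modification of the symmetric eigenproblem,'' \emph{Numer. Math.}
\textbf{31}, 31--48 (1978).

\end{thebibliography}

\end{document}
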